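\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\ud}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\KL}{\mathcal D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}

\title[Oracle Complexity of Soft-constrained Schr\"odinger Bridge]{Soft-constrained Schr\"odinger Bridge: Exact Oracle Complexity for Randomized Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

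\begin{document}

\begin{abstract}
The soft-constrained Schr\"odinger bridge (SSB) replaces the terminal constraint in Schr\"odinger's problem by a Kullback--Leibler penalty of weight $\beta$. It is computed by a Sinkhorn-type iteration that applies the reference transition operator forward and backward, and contracts by $\gamma=\beta/(1+\beta)$. After $k$ forward passes, the iteration is within a factor $1/(1-\gamma^k)$ of the optimal cost. We prove that no algorithm with $k$ passes has a better guarantee, even if it is randomized, makes any fixed number of calls per pass, and receives exact real answers. The main tool is a general reduction: on a slightly perturbed union of copies of a graph, matrix--vector algorithms are no stronger than local message passing. The lower bound extends to diffusions in dimension at least two when answers carry a positive error tolerance, however small.
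\end{abstract}
\maketitle

\section{Introduction}

\subsection{Soft-constrained Schr\"odinger Bridge and Its Computation}
Garg, Zhang and Zhou \cite{GZZ} introduced SSB as a control problem in which a diffusion pays for its control energy and for $\beta$ times the divergence of its terminal law from a target. The optimal control is determined by a generalized Schr\"odinger system. They solve this system for compactly supported marginals by iteration \cite[Theorem 5]{GZZ}. They observe that the exponent $\gamma=\beta/(1+\beta)$ makes the iteration contract in the Hilbert metric whatever the reference process is, and they leave the consequences of this for future work \cite[Remark 7]{GZZ}.

Each iteration requires one forward and one backward solve of the Kolmogorov equations, and about $\beta$ iterations reduce the error by a constant factor. It is natural to hope for better. Momentum might replace $\beta$ by $\sqrt\beta$, and random probes might reveal much more about the reference process than the iterates do.

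\subsection{Overview of This Work}
We show that no such improvement holds uniformly over reference processes. The best approximation ratio attainable with $k$ forward passes is exactly
\[
\frac{1}{1-\gamma^k},
\]
and the iteration of \cite{GZZ} attains it. The factor $\gamma$ is also the optimal rate in the Hilbert metric. Likewise, the number of passes that the iteration needs to reach constant total variation error is optimal, including its leading constant.

The upper bound is a standard mirror descent estimate. Our contribution is the lower bound, and its main difficulty is the combination of randomness and exact arithmetic. If a hard kernel has a few types of states, one randomly chosen row exposes them. If it is the adjacency matrix of a sparse graph, its product with the vector $(2^x)_x$ exposes the entire graph. We overcome both problems with a locality theorem (Theorem~\ref{th:local}). After a vanishing, sparse, nonnegative perturbation, an algorithm using exact products does no better than vertices exchanging messages with their neighbors. This theorem holds for general graphs and makes no reference to SSB.

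Section~\ref{sec:form} defines the oracle model, and Section~\ref{sec:main} states the results. Section~\ref{sec:hard} constructs the hard instances and proves the lower bound. Section~\ref{sec:diff} treats diffusions. The remaining proofs are in the Appendix.

\subsection{Related Literature}
The discrete form of SSB is due to \cite{CGPT}, and the contraction factor $\gamma$ also appears in unbalanced optimal transport \cite{CPSV}. Convergence as the penalty grows is studied in \cite{MTX}. Our upper bound follows the mirror descent interpretation of Sinkhorn's algorithm \cite{Leger,AKL} and the analysis of \cite{LFN}.

The closest lower bounds are of three kinds. Those of \cite{He} concern the Sinkhorn iteration itself. Those of \cite{GN} count queries to individual matrix entries. Those of \cite{DTAB,AO} rule out acceleration for first-order methods over whole classes of relatively smooth functions. The last kind does not apply here, since an SSB objective has a special form and our oracle returns more than gradients. Randomized matrix--vector lower bounds are known for linear algebra \cite{SER,BHSW,DEM}, but their rotationally invariant ensembles are not transition matrices. To our knowledge, no matching lower bound over all randomized algorithms was known for SSB.

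The idea of nested vertex classes that look alike in a graph of high girth comes from Kuhn, Moscibroda and Wattenhofer \cite{KMW}. The graph below is different, and is tuned to give the exact constant. A reduction to message passing also appears in \cite{CMW}, for algorithms whose updates are assumed to act coordinatewise. We make no assumption on the updates.

\section{Problem Formulation}\label{sec:form}
Let $\mu_0,\mu_T$ be probability distributions with supports $\cY,\cX$, and let $f_T$ be the density of $\mu_T$. Let $p(x\,|\,y)$ be the transition density of the reference process from time $0$ to time $T$. The state space is either $\R^d$ with Lebesgue measure or $[n]=\{1,\dots,n\}$ with counting measure.

\begin{assumption}\label{ass}
The sets $\cY,\cX$ are compact, $f_T$ is bounded, and $p$ is bounded above and away from zero on $\cY\times\cX$.
\end{assumption}

Put $R(\ud y,\ud x)=\mu_0(\ud y)p(x\,|\,y)\ud x$. For a joint law $\pi$ with first marginal $\mu_0$ and second marginal $\pi_T$, define
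\[
J_\beta(\pi)=\KL(\pi,R)+\beta\,\KL(\pi_T,\mu_T),\qquad V=\inf_\pi J_\beta(\pi).
\]
Throughout, $\beta\in(0,\infty)$ and $\gamma=\beta/(1+\beta)$. The backward and forward operators are
\[
Pf(y)=\int p(x\,|\,y)f(x)\,\ud x,\qquad P^*g(x)=\int p(x\,|\,y)g(y)\,\mu_0(\ud y).
\]
A \emph{potential} is a bounded function $\rho\ge0$ on $\cX$ with positive integral, extended by zero outside $\cX$. It defines the law
\[
\pi^\rho(\ud y,\ud x)=\frac{\rho(x)}{P\rho(y)}R(\ud y,\ud x).
\]
For a diffusion with noise level $\sigma$, this is the endpoint law under the control $\sigma^2\nabla\log\E[\rho(X_T)\,|\,X_t=x]$. The cost of that control is $J_\beta(\pi^\rho)$, and the optimal control is of this form \cite[Lemma 3 and Theorem 4]{GZZ}.

An algorithm knows $\beta,\mu_0,\mu_T$ but not $p$. In a \emph{backward call} it submits a bounded $f$ on $\cX$ and receives $Pf$ on $\cY$. In a \emph{forward call} it submits a bounded $g$ on $\cY$ and receives $P^*g$ on $\cX$. A \emph{pass} is a maximal run of consecutive forward calls. A \emph{$(k,q)$-algorithm} makes at most $k$ passes and at most $q$ calls, and then returns a potential $\hat\rho$. Its queries and output are arbitrary measurable functions of the previous answers and a random seed. We assume that it respects these rules for every sequence of answers.

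\begin{problem}\label{prob}
Find the infimum $\mathcal R(k,q)$ of the numbers $r$ with the following property. For all $\mu_0,\mu_T$, some $(k,q)$-algorithm achieves $J_\beta(\pi^{\hat\rho})\le rV$ with probability at least $1/2$, for every $p$ satisfying Assumption~\ref{ass}.
\end{problem}

\section{Optimality of the Fixed-point Iteration}\label{sec:main}
The iteration of \cite[Remark 7]{GZZ} is
\[
\rho^{(t+1)}=\cS\rho^{(t)},\qquad \cS\rho=\Big(\frac{f_T}{P^*(1/P\rho)}\Big)^{\gamma}.
\]
We start from $\rho^{(0)}\equiv1$ on the whole state space and write $\pi^{(t)}=\pi^{\rho^{(t)}}$. Since $P\rho^{(0)}=1$, computing $\rho^{(k)}$ takes $k$ forward and $k-1$ backward calls. Let $d_H(\rho,\rho')$ be the Hilbert metric, that is, the oscillation of $\log(\rho/\rho')$.

\begin{theorem}\label{th:upper}
The map $\cS$ contracts $d_H$ by the factor $\gamma$ and has a fixed point $\rho^*$. The law $\pi^*=\pi^{\rho^*}$ is the unique minimizer of $J_\beta$, and for $k\ge1$,
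\[
\KL(\pi^*,\pi^{(k)})+(1-\gamma^k)\big(J_\beta(\pi^{(k)})-V\big)\le\gamma^kV.
\]
Moreover, $J_\beta(\pi^\rho)-V\le(1+\beta)\,d_H(\rho,\rho^*)$ for every potential $\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Our main result is the converse.

\begin{theorem}\label{th:lower}
Let $\varepsilon\in(0,1)$. There is $C=C(\beta,\varepsilon)$ such that, for all integers $k,q\ge1$, the following holds for some $n$. Let $\mu_0,\mu_T$ be uniform on $[n]$. For every randomized $(k,q)$-algorithm there is a strictly positive transition matrix with $0<V\le Ck\gamma^{-k}$ on which, with probability at least $1-\varepsilon$,
\begin{enumerate}[(i)]
\item $J_\beta(\pi^{\hat\rho})-V\ge(1-\varepsilon)\dfrac{\gamma^k}{1-\gamma^k}\,V$;
\item $\|\pi^{\hat\rho}-\pi^*\|_{\TV}\ge1-\varepsilon$;
\item $d_H(\hat\rho,\rho^*)\ge(1-\varepsilon)\dfrac{\gamma^k}{1+\beta}\,d_H(1,\rho^*)$.
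\end{enumerate}
\end{theorem}

\begin{corollary}
For $q\ge2k-1$, we have $\mathcal R(k,q)=1/(1-\gamma^k)$.

Furthermore, let $k^*(v)$ be the least $k$ such that, for some $q$, $(k,q)$-algorithms reach total variation error at most $1/2$ with probability at least $1/2$ on all instances with $V\le v$. Then, as $v\to\infty$,
\[
k^*(v)=\frac{\log v+O(\log\log v)}{\log(1+1/\beta)}.
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} and Pinsker's inequality. For the lower bounds, use (i) with $\varepsilon\to0$ and (ii) with $\varepsilon=1/4$.
\end{proof}

\begin{remark}
A factor-two approximation therefore needs at least $\beta\log2$ passes. An algorithm with $q$ calls makes at most $\lceil q/2\rceil$ passes, so the optimal ratio for $q$ calls in any order is $1/(1-\gamma^{\lceil q/2\rceil})$.
\end{remark}

\section{Construction of Hard Instances}\label{sec:hard}
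We call initial states \emph{rows} and terminal states \emph{columns}.

\subsection{A Graph with Misleading Neighborhoods}\label{sec:graph}
Fix a rational $\kappa\in(0,\gamma^k/4]$, and set
\[
\ell=(1+\beta)\log\frac{4k(k+1)}{\kappa},\qquad U=\frac{\ell}{\kappa},\qquad L_t=U(1-\gamma^t),\qquad\delta=e^{-U}.
\]
Let $r_0=1$. Choose rational $r_t\in[e^{-L_t}/2,e^{-L_t}]$ for $1\le t\le k$, and put $r_{k+1}=\kappa r_k$. Let $a_t=1-t\kappa/k$ for $0\le t\le k$, and $a_{k+1}=a_k$. Choose a rational $\theta_1\in[e^{-U/\beta}/2,e^{-U/\beta}]$, and define
\begin{equation}\label{eq:theta}
\theta_{t+1}=\frac{a_{t+1}(r_t-r_{t+1})}{(\kappa/k)\,r_{t-1}+a_tr_t},\qquad1\le t\le k.
\end{equation}
We have $L_t-L_{t-1}=U\gamma^t/\beta$ and $U\gamma^k\ge\ell$. Hence $(r_t)$ is strictly decreasing, and
\begin{equation}\label{eq:thetabound}
0<\theta_{t+1}\le\frac{2k}{\kappa}e^{-U\gamma^t/\beta}\le\frac1{2(k+1)},\qquad0\le t\le k.
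\end{equation}

Take finite sets of rows $A_0\supset\dots\supset A_k$ and columns $B_0\supset\dots\supset B_{k+1}$. Write
\[
E_t=A_{t-1}\setminus A_t,\qquad D_t=B_{t-1}\setminus B_t,\qquad A=A_k,\qquad B=B_{k+1}.
\]
Choose the sizes so that $|A_0|=|B_0|$, $|A_t|=a_t|A_0|$ and $|D_t|=\theta_t|B_{t-1}|$. By \eqref{eq:thetabound}, $|B|\ge|B_0|/2$. With $u_D$ denoting the uniform law on $D$, define
\begin{equation}\label{eq:P0}
P_0(y,\cdot)=
\begin{cases}
\sum_{j<t}(r_{j-1}-r_j)\,u_{D_j}+r_{t-1}\,u_{B_{t+1}},&y\in E_t,\\[2pt]
\sum_{j\le k+1}(r_{j-1}-r_j)\,u_{D_j}+r_{k+1}\,u_B,&y\in A.
\end{cases}
\end{equation}

The intended behavior is as follows. A row in $A$ can send its mass to $D_t$, paying about $L_{t-1}$ in energy and $U\gamma^{t-1}$ in penalty, which totals $U$. It can instead send its mass to $B$ for about $L_k$. The rows in $E_t$ add just enough mass to $B_{t+1}$ to conceal $D_{t+1}$ for one more pass.

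Choose $\Delta$ so that $\Delta P_0$ has integer entries, and regard this matrix as a bipartite multigraph. Let $H$ be a finite covering graph of it with girth greater than $4k+2$. Such a cover exists because the cover of a multigraph that records the parity of the number of traversals of each edge has at least twice its girth. We keep the names $A_t,B_t,E_t,D_t$ for the preimages of these sets. Let $h$ be the number of rows of $H$, and let $\mathcal N(y)$ be the set of the $\Delta$ neighbors of a row $y$.

\begin{lemma}\label{lm:views}
For $y\in A$, any two vertices of $\mathcal N(y)\cap B_k$ are exchanged by an automorphism of the ball of radius $2k+1$ around $y$ that fixes $y$ and its other neighbors.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{From Matrix--Vector Products to Local Procedures}
In this subsection $H$ may be any finite simple bipartite graph with $h$ rows and $h$ columns in which every row has degree $\Delta\ge1$. The number $\delta>0$ is also arbitrary.

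A \emph{$k$-pass local procedure} on $H$ has $2k+1$ phases, each with finitely many steps. Columns speak in odd phases and rows in even phases. At each step, every vertex on the speaking side independently draws a color from a finite set, according to a law that depends only on the step and on the vertex's \emph{state}. The state lists the vertex's own earlier colors and, for each earlier step of the other side, the multiset of its neighbors' colors. The colors $c(x)$ of the final step are nonnegative numbers.

Take disjoint copies $H_1,\dots,H_N$ of $H$, and let $n=hN$. Let $\omega$ be a uniformly random labeling of their rows by $[n]$ and of their columns by $[n]$. Let $M_\omega$ be the resulting $n\times n$ adjacency matrix divided by $\Delta$. For a set $\Omega\subset[n]^2$, define
\begin{equation}\label{eq:K}
K=M_\omega+\frac\delta n\one\one^\top+Z,\qquad Z_{yx}=\varsigma\,(\log n+g_{yx})\,1_\Omega(y,x),\qquad\varsigma=(\log n)^{-4},
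\end{equation}
where the $g_{yx}$ are independent standard normal variables, independent of $\omega$. For the matrix $K$, a backward call returns $Kf$ and a forward call returns $K^\top g$.

\begin{theorem}\label{th:local}
Fix $H,k,q,\delta$. Let $\Psi\colon[0,\infty)^h\to[0,1]$ be Lipschitz, and suppose that $\E\Psi(c)\le\kappa$ for every $k$-pass local procedure on $H$. One can choose $\Omega$, with at most $2\log^2n$ entries in each row and column, so that
\[
\frac1N\sum_{j=1}^N\Psi(\hat\rho|_{H_j})\le\kappa+o_{\mathsf P}(1)\qquad(N\to\infty),
\]
uniformly over randomized $(k,q)$-algorithms for $K$ whose output $\hat\rho$ has mean one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{Proof of the Lower Bound}
Return to the graph $H$ and the number $\delta$ of Section~\ref{sec:graph}. The names $A,B,D_t,\dots$ now refer to unions over the copies, and $\Gamma$ denotes the set of edges between $A$ and $B$.

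Call $K$ \emph{good} if $|g_{yx}|\le\log n$ for all $(y,x)\in\Omega$. This event has probability $1-o(1)$. For large $n$, a good $K$ has $Z\ge0$, and all row and column sums of $Z$ are at most $4/\log n\le\delta$. Our transition matrix is
\[
P=\operatorname{diag}(K\one)^{-1}K.
\]
It is strictly positive and satisfies $K/2\le P\le K$ entrywise.

\begin{lemma}\label{lm:cost}
For large $n$, good $K$, uniform marginals, and every $\pi$ with first marginal $\mu_0$,
\[
J_\beta(\pi)\ge U\big(1-\gamma^k\pi(\Gamma)-2\kappa\big),\qquad V\le U(1-\gamma^k+\kappa),\qquad d_H(1,\rho^*)\le U(1+\kappa).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\xi=\varepsilon/(10(1+\beta))$ and take a rational $\kappa\in[\xi\gamma^k/2,\xi\gamma^k]$. On a single copy of $H$, define the Lipschitz function
\[
\Psi(c)=\frac1h\sum_{y\in A}\frac{\sum_{x\in\mathcal N(y)\cap B}c(x)}{\delta\Delta+\sum_{x\in\mathcal N(y)\cap B_k}c(x)}.
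\]
Realize a local procedure with an independent seed at each vertex. A color in phase $j$ is then a function of the rooted, seeded ball of radius $j-1$ around its vertex. By Lemma~\ref{lm:views}, the final colors on $\mathcal N(y)\cap B_k$ are exchangeable for each $y\in A$. A fraction $r_{k+1}/r_k=\kappa$ of these neighbors lie in $B$. Hence $\E\Psi(c)\le\kappa$.

A $(k,q)$-algorithm for $P$ is simulated by a $(k,q+1)$-algorithm for $K$ whose first call is $K\one$. The simulation may act arbitrarily if $K\one$ has a nonpositive entry. Scale $\hat\rho$ to have mean one, which does not change $\pi^{\hat\rho}$. If $K$ is good, then $K_{yx}=(1+o(1))/\Delta$ on edges, and
\[
K\hat\rho(y)\ge\delta+\Delta^{-1}\sum_{x\in\mathcal N(y)}\hat\rho(x).
\]
Therefore $\pi^{\hat\rho}(\Gamma)\le(1+o(1))N^{-1}\sum_j\Psi(\hat\rho|_{H_j})$.

By Theorem~\ref{th:local}, there is an $n$, independent of the algorithm, such that with probability at least $1-\varepsilon$ the matrix $K$ is good and $\pi^{\hat\rho}(\Gamma)\le2\kappa$. By averaging, for some fixed good $K$ the bound $\pi^{\hat\rho}(\Gamma)\le2\kappa$ holds with probability at least $1-\varepsilon$ over the seed.

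On this event, Lemma~\ref{lm:cost} and the inequality $\gamma^k/(1-\gamma^k)\le\beta$ give
\[
J_\beta(\pi^{\hat\rho})-V\ge U\gamma^k(1-5\xi),\qquad V\le U(1-\gamma^k)(1+\beta\xi).
\]
This proves (i). Applying the first two bounds of Lemma~\ref{lm:cost} to $\pi^*$ gives $\pi^*(\Gamma)\ge1-3\xi$, which proves (ii). The last assertion of Theorem~\ref{th:upper} gives $d_H(\hat\rho,\rho^*)\ge U\gamma^k(1-5\xi)/(1+\beta)$, and (iii) follows from the third bound of the lemma. Finally, $0<U(1-\gamma^k-2\kappa)\le V\le U\le Ck\gamma^{-k}$.
\end{proof}

\section{Extension to Diffusion Processes}\label{sec:diff}
The reference process in \cite{GZZ} solves
\begin{equation}\label{eq:sde}
\ud X_t=b(X_t,t)\,\ud t+\sigma\,\ud W_t,
\end{equation}
where $b$ is bounded, continuous, and uniformly H\"older in $x$. To obtain hard instances of this form, we let the algorithm attach a positive \emph{tolerance} to each call. It chooses the tolerance adaptively and as small as it wishes. The oracle may return any function within that distance of the true answer, in $L^1(\mu_0)$ or $L^1(\cX)$.

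\begin{theorem}\label{th:diff}
Let $d\ge2$, $\sigma,T>0$, $k,q\ge1$ and $\varepsilon\in(0,1)$. There are a finitely supported $\mu_0$, and a $\mu_T$ uniform on a finite union of boxes in $\R^d$, with the following property. For every randomized $(k,q)$-algorithm with tolerances, there are a bounded continuous drift $b$, uniformly Lipschitz in $x$, and a valid oracle such that, with probability at least $1-\varepsilon$,
\[
J_\beta(\pi^{\hat\rho})-V\ge(1-\varepsilon)\frac{\gamma^k}{1-\gamma^k}\,V>0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diff}.
\end{proof}

\begin{remark}
Tolerances are needed only to make the kernel come from \eqref{eq:sde}. Replacing the states in Theorem~\ref{th:lower} by disjoint closed cubes gives compactly supported densities and a kernel that is continuous and positive on their supports, as in \cite[Theorem 5]{GZZ}. Bound (i) then holds with exact answers, by the cell-averaging argument at the start of Appendix~\ref{app:diff}.
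\end{remark}

\section{Concluding Remarks}
The fixed-point iteration for SSB has the best possible dimension-free guarantee for every $\beta$ and every number of passes. A better guarantee must depend on something else, such as the number of states or the regularity of the drift. Our proof keeps $q$ fixed as $n$ grows, and it gives no useful bound on $n$ or on the size of the drift. It therefore does not exclude faster methods whose number of calls grows with $\log n$. We also leave open the case of diffusions with exact answers, and the case $d=1$.

\clearpage
\begin{center}\Large\textbf{APPENDIX}\end{center}
\appendix

\section{Auxiliary Results}
For a finite family of vectors, let
\[
\cE(v_i:i\in I)=\Big\{\sum_{i\in I}c_iv_i:\|c\|_2\le1\Big\}.
\]
A vector $v$ lies in this ellipsoid if and only if $vv^\top\preceq\sum_{i\in I}v_iv_i^\top$. The first lemma combines the classical determinant exchange argument with a sampling argument as in \cite{Cohen}.

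\begin{lemma}\label{lm:ellipsoid}
Every finite family in $\R^m$ is contained in the ellipsoid of a subfamily of size at most $2m$. Consequently, if $v_0,\dots,v_s\in\R^m$ are i.i.d., then
\[
\mathsf P\big(v_0\notin\cE(v_1,\dots,v_s)\big)\le\frac{2m}{s+1}.
\]
\end{lemma}
\begin{proof}
Assume the family has more than $2m$ members, and work in its span. Choose $I$ of size $2m$ that maximizes the determinant of $C_I=\sum_{i\in I}v_iv_i^\top$. Adding another member $v$ multiplies the determinant by $1+v^\top C_I^{-1}v$. The leverage scores of the resulting $2m+1$ vectors sum to at most $m$, so one of them can be deleted while keeping more than half of the determinant. Maximality gives $v^\top C_I^{-1}v<1$, as required.

In particular, at most $2m$ members of a family lie outside the ellipsoid of the others. The second claim follows by exchangeability.
\end{proof}

For $F,G\in\R^{n\times Q}$, define $\Phi(S)=(SF,S^\top G)$ on $n\times n$ matrices. Given $\Omega$, call a pair $(y,x)$ \emph{masked} if $\Phi(e_ye_x^\top)=\Phi(W)$ for some $W$ supported on $\Omega$ with Frobenius norm at most $1$.

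\begin{lemma}\label{lm:mask}
For fixed $Q$ and large $n$, there is a set $\Omega\subset[n]^2$, with at most $2\log^2n$ entries in each row and column, such that for all $F,G$, at most $n^2/\sqrt{\log n}$ pairs are unmasked.
\end{lemma}
\begin{proof}
Put $m=2nQ$ and $\phi_{yx}=\Phi(e_ye_x^\top)\in\R^m$. For $I\subset[n]^2$ with $|I|\le2m$, let
\[
\mathcal M(I,F,G)=\{(y,x):\phi_{yx}\in\cE(\phi_i:i\in I)\}.
\]
A pair belongs to this set exactly when $\sum_{i\in I}\phi_i\phi_i^\top-\phi_{yx}\phi_{yx}^\top$ is positive semidefinite. Equivalently, the $m$ elementary symmetric functions of its eigenvalues are nonnegative. These are polynomials of degree at most $2m$ in the $m$ entries of $(F,G)$.

We use Warren's theorem in the form that allows zero signs \cite{Warren,Alon}: $J\ge m$ real polynomials of degree at most $D$ in $m$ variables have at most $(8eDJ/m)^m$ sign patterns. Taking $J=n^2m$ and summing over $I$, the number of distinct sets $\mathcal M(I,F,G)$ is at most
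\[
(n^2+1)^{2m}(16emn^2)^m=e^{O(n\log n)}.
\]

Include each pair in $\Omega$ independently with probability $\log^2n/n$. A fixed set that omits more than $n^2/\sqrt{\log n}$ pairs contains $\Omega$ with probability at most $\exp(-n\log^{3/2}n)$. Thus, with probability $1-o(1)$, no set $\mathcal M(I,F,G)$ that omits so many pairs contains $\Omega$. The row and column bounds hold with probability $1-o(1)$ by Chernoff's inequality.

Fix such an $\Omega$. For any $F,G$, Lemma~\ref{lm:ellipsoid} gives $I\subset\Omega$ with $|I|\le2m$ and $\Omega\subset\mathcal M(I,F,G)$. This set omits at most $n^2/\sqrt{\log n}$ pairs, and all its members are masked.
\end{proof}

\begin{lemma}\label{lm:channel}
Let $w_j$ be fixed vectors of norm at most $1$, and let $\eta_j>0$. Let $Y=\sum_jc_jw_j$, where the random coefficients satisfy $|c_j|\le\eta_j$. If $g$ is an independent standard Gaussian vector, then the mutual information satisfies $I(Y;Y+\varsigma g)\le\sum_j\eta_j/\varsigma$.
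\end{lemma}
\begin{proof}
Let $L$ have columns $\sqrt{\varsigma\eta_j}\,w_j$. Then $Y=La$ with $\|a\|^2\le\sum_j\eta_j/\varsigma$. For each value of $a$, the divergence of $N(La,\varsigma^2I)$ from $N(0,\varsigma^2I+LL^\top)$ is at most
\[
\tfrac12\|a\|^2+\tfrac12\log\det(I+LL^\top/\varsigma^2)\le\tfrac12\|a\|^2+\frac{\operatorname{tr}LL^\top}{2\varsigma^2}\le\sum_j\frac{\eta_j}\varsigma.
\]
Mutual information is at most the average divergence from any fixed law.
\end{proof}

\section{Proofs for the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Consider the functions $\rho$ that lie between two positive multiples of $f_T^\gamma$. On this class, $\cS$ is an order-preserving self-map with $\cS(c\rho)=c^\gamma\cS\rho$. It therefore contracts both the supremum norm and the oscillation of log-ratios by $\gamma$. Banach's theorem gives $\rho^*$.

Let $\rho$ belong to this class or equal $\rho^{(0)}$. The density of $\pi^\rho_T$ is $\rho\,P^*(1/P\rho)$, so on $\{f_T>0\}$,
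\[
\log\frac{\ud\pi^{\cS\rho}}{\ud R}=\gamma\log\frac{\ud\pi^\rho}{\ud R}+\gamma\log\frac{\ud\mu_T}{\ud\pi^\rho_T}(x)+\text{(a bounded function of $y$)}.
\]
Integrate this against any $\pi$ of finite cost. All terms are integrable, since Assumption~\ref{ass} and $J_\beta(\pi)<\infty$ make $\log f_T$ integrable under $\pi_T$. Multiplying by $1+\beta$ gives
\begin{equation}\label{eq:three}
J_\beta(\pi)+\beta\big[\KL(\pi,\pi^\rho)-\KL(\pi_T,\pi^\rho_T)\big]=w(\rho)+(1+\beta)\KL(\pi,\pi^{\cS\rho}),
\end{equation}
where $w(\rho)$ does not depend on $\pi$. The bracket is nonnegative by data processing.

Taking $\rho=\rho^*$ yields
\[
J_\beta(\pi)=w(\rho^*)+\KL(\pi,\pi^*)+\beta\,\KL(\pi_T,\pi_T^*).
\]
Thus $\pi^*$ is the unique minimizer and $w(\rho^*)=V$. The last assertion of the theorem follows because $\ud\pi^\rho/\ud\pi^*\le e^{d_H(\rho,\rho^*)}$.

Next take $\rho=\rho^{(t)}$ in \eqref{eq:three}. The choice $\pi=\pi^{(t+1)}$ gives $J_\beta(\pi^{(t+1)})\le w(\rho^{(t)})$. For $t\ge1$, the choice $\pi=\pi^{(t)}$ gives $w(\rho^{(t)})\le J_\beta(\pi^{(t)})$. So the costs are nonincreasing, and the choice $\pi=\pi^*$ gives, for $t<k$,
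\[
\KL(\pi^*,\pi^{(t+1)})\le\gamma\,\KL(\pi^*,\pi^{(t)})-(1-\gamma)\big(J_\beta(\pi^{(k)})-V\big).
\]
Iterate this inequality and use $\KL(\pi^*,\pi^{(0)})=\KL(\pi^*,R)\le V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:views}]
Let $m_t=|A_0|^{-1}\sum_{y\in A_{t-1}}P_0(y,\cdot)$. We first show that $m_t$ is uniform on $B_t$ for $1\le t\le k+1$. This is clear for $t=k+1$.

Suppose it holds for $t+1$. The rows of $E_t$ are uniform on $B_{t+1}$, so $m_t$ is uniform on $B_{t+1}$. It is also uniform on $D_{t+1}$. By \eqref{eq:P0},
\[
m_t(D_{t+1})=a_{t+1}(r_t-r_{t+1}),\qquad m_t(B_t)=(\kappa/k)r_{t-1}+a_tr_t.
\]
By \eqref{eq:theta}, their ratio is $|D_{t+1}|/|B_t|$. This proves the claim for $t$.

Define partitions of the columns and of the rows by
\[
\cP_{2t}=\{D_1,\dots,D_t,B_t\},\qquad\cP_{2t+1}=\{E_1,\dots,E_t,A_t\}.
\]
For $1\le j\le2k$, two vertices in the same cell of $\cP_j$ have equally many neighbors in each cell of $\cP_{j-1}$. For the cells $D_i$ and $E_i$, this holds because the corresponding columns or rows of $P_0$ are identical. For $A_t$ it is immediate from \eqref{eq:P0}. For $B_t$ it holds because $m_1,\dots,m_t$, and hence their differences, are uniform on $B_t$.

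For adjacent $u,v$, let $T_j(v,u)$ be the rooted tree of nonbacktracking walks of length at most $j$ that start at $v$ and do not step first to $u$. We claim that $T_j(v,u)\cong T_j(v',u')$ whenever $v,v'$ share a cell of $\cP_j$ and $u,u'$ share a cell of $\cP_{j-1}$. For $j=0$ the trees are single points. For $j\ge1$, match the remaining neighbors of $v$ and $v'$ within the cells of $\cP_{j-1}$. Then apply induction, noting that $\cP_j$ refines $\cP_{j-2}$ when $j\ge2$.

Hence the trees $T_{2k}(x,y)$ with $x\in\mathcal N(y)\cap B_k$ are all isomorphic. By the girth condition, the ball of radius $2k+1$ around $y$ is a tree, and these are branches of it. Any two of them can be exchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cost}]
For $y\in A$, define
\[
\varphi(y,x)=
\begin{cases}
L_{t-1},&x\in\mathcal N(y)\cap D_t,\quad1\le t\le k+1,\\
L_k,&x\in\mathcal N(y)\cap B,\\
U,&x\notin\mathcal N(y).
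\end{cases}
\]
Set $\varphi=0$ for $y\notin A$. On each of these $k+3$ sets of columns, $P(y,\cdot)$ has mass at most $3e^{-\varphi}$. So $\int e^\varphi\ud R\le3(k+3)$.

Let $\psi=U\gamma^{t-1}/\beta$ on $D_t$ and $\psi=0$ on $B$. By \eqref{eq:thetabound}, $\int e^\psi\ud\mu_T\le1+2k(k+1)/\kappa$. Both integrals are at most $4k(k+1)/\kappa$. The variational formula for KL divergence therefore gives
\[
J_\beta(\pi)\ge\int(\varphi+\beta\psi)\,\ud\pi-\ell.
\]
The integrand equals $U-U\gamma^k$ on $\Gamma$, is at least $U$ at all other pairs with $y\in A$, and is nonnegative everywhere. Since $\mu_0(A)=1-\kappa$ and $\ell=\kappa U$, the first bound follows.

For the second bound, send each row $y$ uniformly to $\mathcal N(y)\cap B$. This set has at least $r_{k+1}\Delta$ elements, each with transition probability at least $1/(2\Delta)$. The energy is thus at most $\log(2/r_{k+1})\le L_k+\log(4/\kappa)$. The terminal law is uniform on $B$, because all columns of $P_0$ in $B$ are identical and $H$ is a covering graph. The penalty is thus at most $\beta\log2$. Hence $V\le L_k+\ell$.

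For the third bound, the column sums of $P_0$ equal $a_1(1-r_1)/\theta_1$ on $D_1$ and $(\kappa/k+a_1r_1)/(1-\theta_1)$ on $B_1$. The column sums of $P$ therefore lie in $[\kappa/(2k),\,3e^{U/\beta}]$. Since $\cS1=(P^\top\one)^{-\gamma}$, contraction gives
\[
d_H(1,\rho^*)\le\frac{d_H(1,\cS1)}{1-\gamma}\le\beta\Big(\frac U\beta+\log\frac{6k}\kappa\Big)\le U+\ell.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:local}}\label{app:local}
Fix the algorithm's seed. All estimates below are uniform over deterministic algorithms. By adding zero queries, we may assume that there are $2k+1$ alternating phases of $q$ calls each, beginning and ending with backward calls. Let $Q=(2k+1)q$, and take $\Omega$ from Lemma~\ref{lm:mask}.

Let $F_i,G_i\in\R^{n\times Q}$ contain the backward and forward queries among the first $i$ calls, padded with zeros. Write $F_i(x),G_i(y)\in\R^Q$ for their rows, and let $\Phi_i(S)=(SF_i,S^\top G_i)$. The first $i$ answers are $\Phi_i(K)$.

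We introduce an observer who sees the answers and also receives discrete reports. The algorithm does not see these reports. We show that the answers tell the observer little beyond the reports, and that the reports behave like a local procedure.

\medskip\noindent\emph{Step 1: colors and reports.}
Put $s=\lceil\log\log n\rceil$ and $\eta=(\log n)^{-5}$. Draw \emph{anchor} rows $y_1,\dots,y_s$ and anchor columns $x_1,\dots,x_s$ independently and uniformly from $[n]$, independently of $K$.

At step $i$, call a column $x$ \emph{regular} if $F_i(x)\in\cE(F_i(x_1),\dots,F_i(x_s))$ and all pairs $(y_a,x)$ are masked for $(F_i,G_i)$. Define regular rows symmetrically. If some pair $(y_a,x_b)$ is unmasked, declare every vertex irregular. The queries are independent of the anchors. By Lemmas~\ref{lm:ellipsoid} and~\ref{lm:mask}, the expected fraction of irregular vertices is at most
\[
\frac{2Q}{s+1}+\frac{s+s^2}{\sqrt{\log n}}=o(1).
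\]
A copy of $H$ is \emph{retired} once it has contained an irregular vertex. Other copies and their vertices are \emph{live}. The expected number of copies ever retired is $o(N)$.

If $F_i(x)$ lies in the anchor ellipsoid, write
\[
F_i(x)=\sum_{b=1}^s\alpha^b(x)F_i(x_b)
\]
with coefficients of minimal Euclidean norm. Otherwise set the coefficients to zero. Define $\bar\alpha^a(y)$ from $G_i$ in the same way. All coefficients lie in $[-1,1]$.

At a backward step, color each column by its coefficient vector, rounded down to the grid $\eta\mathbb Z^s$. At a forward step, color the rows in the same way. Add a final step $Q+1$ to the last phase, in which column $x$ is colored by $\min\{\hat\rho(x),\log n\}$, rounded down to a multiple of $\eta$. Each step uses a fixed set of $n^{o(1)}$ possible colors.

Just before answer $i$, the observer receives a \emph{report} with two parts:
\begin{enumerate}[(a)]
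\item the index and the complete labeling of each newly retired copy;
\item for each live label on the side not being colored, the multiset of its neighbors' colors at step $i$.
\end{enumerate}
Let $\cG_i$ be generated by the anchors and the first $i$ reports and answers. Let $\cG_i^-$ be the same without answer $i$. The colors and the regularity of all labels at step $i$ are $\cG_{i-1}$-measurable. Given $\cG_{i-1}$, report $i$ is therefore a function of $\omega$.

Let $\Sigma_i$ be the set of labelings that would produce the first $i$ reports from these same colors and irregular labels. Define the entropy deficit
\[
\Xi_i=\E\,\KL\big(\operatorname{Law}(\omega\,|\,\cG_i),\operatorname{Unif}(\Sigma_i)\big),\qquad\Xi_0=0.
\]

\medskip\noindent\emph{Step 2: $\Xi_i=o(n)$.}
By the chain rule, receiving a report cannot increase the expected deficit. Receiving an answer increases it by the conditional mutual information. Thus
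\begin{equation}\label{eq:deficit}
\Xi_i\le\Xi_{i-1}+I(\omega;\text{answer }i\,|\,\cG_i^-).
\end{equation}

Condition on $\cG_i^-$. Let $\hat\omega$ be the first element of $\Sigma_i$ in a fixed ordering, and put $S=M_\omega-M_{\hat\omega}$. The two labelings agree on retired copies, so $S$ is supported on pairs of live labels.

The matrix $F_i$ has not changed since the latest backward step, and $G_i$ has not changed since the latest forward step. Under $\omega$ and $\hat\omega$, each live label has the same multiset of neighboring colors at those steps. Matching neighbors of equal color gives
\begin{equation}\label{eq:small}
\|S\alpha^b\|_\infty\le\eta,\qquad\|S^\top\bar\alpha^a\|_\infty\le h\eta,\qquad|(\bar\alpha^a)^\top S\alpha^b|\le n\eta.
\end{equation}
If no forward step has occurred, then $\bar\alpha^a=0$ and the last two bounds are trivial.

Set $\Theta=\sum_b\alpha^be_{x_b}^\top$ and $\bar\Theta=\sum_a\bar\alpha^ae_{y_a}^\top$. Live vertices are regular, so $S\Theta F_i=SF_i$ and $S^\top\bar\Theta G_i=S^\top G_i$. It follows that
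\[
S'=S\Theta+\bar\Theta^\top S-\bar\Theta^\top S\Theta
\]
satisfies $\Phi_i(S')=\Phi_i(S)$. Expanding,
\[
S'=\sum_b(S\alpha^b)e_{x_b}^\top+\sum_ae_{y_a}(S^\top\bar\alpha^a)^\top-\sum_{a,b}\big((\bar\alpha^a)^\top S\alpha^b\big)e_{y_a}e_{x_b}^\top.
\]
Each term pairs an anchor with a live vertex or with another anchor. All these pairs are masked, unless every copy is retired, in which case $S=0$. Replacing each pair by its mask and using \eqref{eq:small}, we obtain
\[
\Phi_i(S)=\Phi_i(W),\qquad W=\sum_jc_jW_j.
\]
Here the $W_j\in\R^\Omega$ are $\cG_i^-$-measurable and have norm at most $1$. The coefficients satisfy $|c_j|\le\eta_j$ for $\cG_i^-$-measurable bounds with $\sum_j\eta_j\le n\eta(s+hs+s^2)$.

Let $g=(g_{yx})_{(y,x)\in\Omega}$. Let $\Pi_i$ be the orthogonal projection in $\R^\Omega$ onto the orthogonal complement of the kernel of $\Phi_i|_{\R^\Omega}$. After subtracting $\cG_i^-$-measurable terms, the first $i$ answers are $\Phi_i(W+\varsigma g)$. Given $\cG_i^-$, the new answer is therefore equivalent to
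\[
(\Pi_i-\Pi_{i-1})(W+\varsigma g).
\]

Given $\omega$ and the anchors, the earlier answers are adaptive linear measurements of $g$, and the reports contain no further information about $g$. By successive Gaussian conditioning, $(I-\Pi_{i-1})g$ remains standard Gaussian on the unmeasured subspace, conditionally on $\omega$ and $\cG_i^-$. Lemma~\ref{lm:channel}, applied to the vectors $(\Pi_i-\Pi_{i-1})W_j$, bounds the information in \eqref{eq:deficit} by
\[
\frac{n\eta(s+hs+s^2)}{\varsigma}=\frac{n(s+hs+s^2)}{\log n}=o(n).
\]
Since $Q$ is fixed, $\Xi_i=o(n)$ for all $i\le Q$.

\medskip\noindent\emph{Step 3: the colors follow local rules.}
The \emph{configuration} of a copy after step $i$ consists of all colors given to its vertices so far, viewed as a function on $H$. There are $n^{o(1)}$ possible configurations. Let $\nu_i$ be their empirical distribution over the $N$ copies.

A configuration determines the state of each vertex. For live labels, these states are known to the observer. Let $\lambda_{i+1}(\cdot\,|\,z)$ be the frequency distribution of the colors at step $i+1$ among live labels of state $z$ on the speaking side. Define it arbitrarily if there are no such labels. This rule is $\cG_i$-measurable. Let $\Lambda_{i+1}$ be the Markov kernel on configurations that colors the speaking vertices independently according to this rule. We claim that
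\begin{equation}\label{eq:lln}
\|\nu_{i+1}-\nu_i\Lambda_{i+1}\|_{\TV}=o_{\mathsf P}(1),\qquad0\le i\le Q.
\end{equation}

Condition on $\cG_i$, and first suppose that $\omega$ is uniform on $\Sigma_i$. Permuting live labels of the same side and state preserves every report and the old configuration of every copy. Hence, given these old configurations, the new colors are arranged uniformly within each class of live vertices with a common state.

This is the law of independent draws from $\lambda_{i+1}$, conditioned on all color counts being equal to their expectations. By the method of types \cite[Section 11.1]{CT}, the conditioning event has probability at least $(n+1)^{-n^{o(1)}}$.

Under independent draws, the live copies are independent. Fix $\zeta>0$, and apply Hoeffding's inequality to each of the $2^{n^{o(1)}}$ sets of configurations. Then, under $\operatorname{Unif}(\Sigma_i)$, the event
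\[
\|\nu_{i+1}-\nu_i\Lambda_{i+1}\|_{\TV}>\zeta+\frac{\#\{\text{retired copies}\}}N
\]
has probability at most $\exp(-2\zeta^2N+n^{o(1)})$. For large $n$, this is at most $e^{-\zeta^2N}$.

For any laws $\mathsf P,\mathsf Q$ and any event $\mathcal A$, data processing gives
\[
\mathsf P(\mathcal A)\log\frac1{\mathsf Q(\mathcal A)}\le\KL(\mathsf P,\mathsf Q)+\log2.
\]
The true probability of our event is therefore at most $(\Xi_i+\log2)/(\zeta^2N)=o(1)$. This proves \eqref{eq:lln}.

\medskip\noindent\emph{Step 4: conclusion.}
Markov kernels do not increase total variation. By \eqref{eq:lln}, $\nu_{Q+1}$ is within $o_{\mathsf P}(1)$ of $\nu_0\Lambda_1\cdots\Lambda_{Q+1}$. For every realization of the rules, the latter is the law of a $k$-pass local procedure. The average of $\Psi$ over the final colors of the copies is thus at most $\kappa+o_{\mathsf P}(1)$.

Since $\hat\rho$ has mean one, at most $n/\log n=o(N)$ copies contain a value above $\log n$. On the other copies, the final colors differ from $\hat\rho$ by at most $\eta$. As $\Psi$ is bounded and Lipschitz, the theorem follows.\qed

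\section{Proof of Theorem~\ref{th:diff}}\label{app:diff}
Take $n$ from Theorem~\ref{th:lower}, applied with $\varepsilon/2$. Let $y_i=(0,i,0,\dots,0)$, and let $\psi_j$ be the uniform density on the box $[j-\frac14,j+\frac14]\times[0,1]^{d-1}$. Let $\mu_0$ be uniform on $\{y_1,\dots,y_n\}$, and put $f_T=n^{-1}\sum_j\psi_j$. For a positive transition matrix $P$, define
\[
\bar p(x\,|\,y_i)=\sum_jP_{ij}\psi_j(x).
\]

Each call to $\bar p$ can be answered exactly with one call to $P$. A potential $\rho$ determines a vector $\bar\rho$ of box averages, and the image of $\pi^\rho$ on the boxes is $\pi^{\bar\rho}$. By data processing, the cost of $\rho$ is at least that of $\bar\rho$. Equality holds for potentials that are constant on boxes, so the two problems have the same value. Theorem~\ref{th:lower} therefore provides a $P$ for which bound (i), with $\varepsilon/2$, holds for $\bar p$ with exact answers.

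\begin{lemma}\label{lm:realize}
There are bounded continuous drifts $b_m$, each uniformly Lipschitz in $x$, whose transition densities satisfy $p_m(\cdot\,|\,y_i)\to\bar p(\cdot\,|\,y_i)$ in $L^1(\R^d)$ for every $i$.
\end{lemma}
\begin{proof}
We first work in one dimension, on a time interval $[0,\tau]$. We show that a bounded Lipschitz drift can bring all starting points in a given compact set arbitrarily close, in total variation, to a given density $\psi$.

Let $\phi$ be the $N(0,\sigma^2\tau/2)$ density. Choose a smooth positive function $v$, constant outside a compact set, such that $v\phi$ is a density close to $\psi$ in $L^1$. On $[\tau/2,\tau]$, use the drift $\sigma^2\partial_x\log\E\,v(x+\sigma W_{\tau-t})$, which is bounded and Lipschitz. From a point $z$, it produces the density proportional to $v(x)\phi(x-z)$, which tends to $v\phi$ in $L^1$ as $z\to0$. On $[0,\tau/2]$, use the drift $-M\tanh x$. For large $M$, it brings all the starting points near $0$ with high probability.

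Now take $\tau$ small and divide $[0,T]$ into three intervals.

On $[0,T-2\tau]$, use the drift $-M\sin(2\pi x_j)$ in each coordinate $j$. For large $M$, a process started at $y_i$ stays within $1/8$ of $y_i$ with high probability.

On $[T-2\tau,T-\tau]$, only the first coordinate has a drift. In the strip $|x_2-i|\le1/4$, steer it towards $\sum_jP_{ij}\operatorname{Unif}[j-\frac14,j+\frac14]$. Join the strips by smooth cutoffs in $x_2$. The second coordinate remains in its strip with probability tending to one as $\tau\to0$.

On $[T-\tau,T]$, steer each of the other coordinates towards $\operatorname{Unif}[0,1]$, and let the first diffuse freely. This convolves its law with $N(0,\sigma^2\tau)$, which changes the target mixture by $o(1)$ in $L^1$.

The terminal law is now arbitrarily close to $\bar p(\cdot\,|\,y_i)$. To make the drift continuous in time, multiply it by a cutoff that vanishes at the finitely many switching times. By Girsanov's theorem and Pinsker's inequality, this changes the law arbitrarily little.
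\end{proof}

Let the oracle for $b_m$ return the answer for $\bar p$ whenever that answer is within the tolerance, and the exact answer otherwise. For each seed, the run on $\bar p$ has finitely many bounded queries and positive tolerances. The run on $b_m$ therefore coincides with it for all large $m$.

Let $\rho$ be the common output. Use the subscript $m$ for quantities computed from $p_m$, and no subscript for $\bar p$. Then $R_m\to R$ and $\pi_m^\rho\to\pi^\rho$ in total variation. By joint lower semicontinuity of KL divergence,
\[
\liminf_mJ_{\beta,m}(\pi_m^\rho)\ge J_\beta(\pi^\rho).
\]

We also have $\limsup_mV_m\le V$. To see this, condition each law $\pi^*(\cdot\,|\,y_i)$ on the set where $|p_m/\bar p-1|\le\epsilon_m$. Let $\epsilon_m\to0$ slowly enough that these sets have probability tending to one. The resulting laws have bounded densities, and their costs under $p_m$ converge to $V$.

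Since $V>0$, every seed for which (i) holds for $\bar p$ with $\varepsilon/2$ satisfies the required inequality for all large $m$. These seeds have probability at least $1-\varepsilon/2$. Hence, for some $m$, the inequality holds with probability at least $1-\varepsilon$. Finally, $V_m>0$, because the terminal law of the uncontrolled diffusion has full support and so differs from $\mu_T$.\qed

\end{document}
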